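\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\imp}{\rightarrow}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\dep}{\operatorname{dp}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\nil}{\mathit{nil}}

\begin{document}

\title{On the Finite Model Property of\\ Non-Linear Model Representation Formalisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Herbrand interpretation has the finite model property if every finite, equality-free clause set that it satisfies has a finite model. Teucke, Voigt and Weidenbach established this property for the interpretations represented by monadic shallow linear Horn (MSLH) clauses and by linear constrained atoms, and left the non-linear case open. Over finite signatures, we determine exactly which interpretations have the property in three more expressive formalisms. The first consists of Boolean combinations of arbitrary atoms with equality and membership constraints, where membership may refer to tree automata with term constraints. The other two are homomorphic images of regular tree languages and synchronous tuple automata. An interpretation given in these formalisms has the finite model property if and only if it is regular, that is, representable by MSLH clauses. Otherwise it satisfies five Horn clauses of one fixed form, with at most two literals each, that have only infinite models. For these formalisms the property is decidable. The equivalence with regularity fails for intersections of two homomorphic images.
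\end{abstract}

\section{Introduction}\label{sec:intro}

A calculus that maintains an explicit candidate model can only exhibit models that its representation formalism is able to express. One would therefore like to know what such a formalism achieves beyond a search for finite models. We are concerned with three ways of describing infinite Herbrand interpretations:
\begin{enumerate}[label=(\arabic*)]
\item constrained atoms, such as atoms with disequality constraints (ADCs), implicit generalizations (IGs) and atoms with membership constraints (AMCs), e.g.,~\cite{CLP04,FP07,LM87};\label{cl1}
\item Horn clauses over monadic predicates, which stand for their minimal model, e.g.,~\cite{Wei99,SR11};\label{cl2}
\item automata that read tuples of terms, e.g.,~\cite{Pel09,BG04}.\label{cl3}
\end{enumerate}

Teucke, Voigt and Weidenbach proved that a satisfiable finite set of monadic shallow linear Horn (MSLH) clauses with $p$ predicates has a model with at most $2^p$ elements~\cite[Theorem~7]{TVW19}. They concluded that linear ADCs, IGs and AMCs have the \emph{finite model property}: a finite clause set that is true in an interpretation represented by them also has a finite model~\cite[Theorem~8]{TVW19}. Both results rest on the fact that the interpretation is a regular tree language. They pose the non-linear case as an open problem. They also note that the instances of the non-linear atom $R(x,x)$ satisfy the clause set
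\[
\{R(x,x),\quad R(g(x),g(y))\imp R(x,y),\quad \neg R(g(x),c)\} \tag{$\dagger$}
\]
from~\cite{CLP04}, which has no finite model. So the question is \emph{which} non-linear representations have the finite model property. Regularity is sufficient. In general it is not necessary, because a finite clause set may be unable to tell a sparse infinite set of atoms from a finite one.

Our main result, Theorem~\ref{thm:main}, is that regularity is the exact condition for a large formalism in each of the three classes. Throughout, signatures are finite and clauses do not contain equality. In class~\ref{cl1} we allow all Boolean combinations of possibly non-linear atoms with equality and membership constraints. This covers non-linear ADCs, IGs and AMCs, and so settles the problem from~\cite{TVW19}. The sets used in membership constraints need not be regular. They may be defined by the productive clauses of~\cite[Proposition~1]{TVW19}, with linearity dropped and equational constraints added. In class~\ref{cl2} we allow arbitrary non-linear and non-shallow succedents, provided the antecedent consists of one atom $Q(x)$ for each variable $x$ of the succedent. In class~\ref{cl3} we allow all synchronous automata. Consequently, MSLH clauses represent \emph{every} interpretation in these formalisms that has the finite model property.

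The proof also shows that in these formalisms the property always fails for the same reason. Every non-regular interpretation satisfies a \emph{counting set}, a five-clause relative of~($\dagger$). We deduce that the finite model property is decidable for the three formalisms. Finally, we show that some restriction on the formalism is needed: the intersection of two interpretations from class~\ref{cl2} can have the finite model property without being regular.

For an illustration, take the ground instances of the two atoms
\[
R(x,x),\qquad R(g(x),g(y)).
\]
If $c$ and $g$ are the only function symbols, then $R(x,x)$ contributes nothing but $R(c,c)$. The interpretation is regular, and all clauses true in it hold in one structure with two elements. Now add a binary function symbol $f$ and keep the two atoms. The atom $K(x,y):=R(f(x,c),f(y,c))$ then expresses equality of ground terms, so the interpretation satisfies
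\begin{gather*}
K(c,c),\qquad K(x,y)\imp K(g(x),g(y)),\qquad K(g(x),g(y))\imp K(x,y),\\
K(g(g(x)),c)\imp K(g(x),c),\qquad \neg K(g(c),c).
\end{gather*}
This is a counting set. In general no atom expresses equality, and the auxiliary predicates or states of a representation are not available in clauses. A pumping argument yields information about one sequence of terms, whereas the clauses must hold for all terms. Bridging this gap is the purpose of Section~\ref{sec:prop}.

The closest earlier work besides~\cite{TVW19} concerns deciding regularity. This has been done for automata with tests between brothers~\cite{BST99}, for terms with regular constraints~\cite{GGM11}, for homomorphic images of regular languages~\cite{GGRA10,CGGR12}, and for synchronous relations~\cite{BGLZ22}. Non-regularity says that one particular interpretation has no finite quotient. We prove the stronger statement that finitely many clauses true in it have no finite model at all. We reuse techniques from this line of work and say so where they occur. The correspondence between finite models and regular Herbrand models is well known, see~\cite{TVW19,KMF21}.

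Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:prop} introduces counting sets. The three formalisms are treated in Sections~\ref{sec:atoms}, \ref{sec:copy} and~\ref{sec:sync}. Section~\ref{sec:main} contains the main theorem, the decidability result and the counterexample. We close with a discussion in Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

Clauses are built without equality over a finite signature $\Sigma=(\mathcal F,\mathcal P)$ with at least one constant. The set of ground terms is $\T$. Atoms are treated as trees with a predicate at the root. The \emph{depth} of a position is its length, $t|_p$ is the subterm of $t$ at $p$, and the \emph{height} $\hgt(t)$ is the greatest depth of a position of $t$. A position is \emph{at most $d$ below} $p$ if it has the form $p\pi$ with $0\le|\pi|\le d$. The notation $E(x,y)$ indicates that the variables of $E$ are among $x,y$.

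A \emph{polynomial} is a term $C(z)$ that contains exactly one variable, possibly several times. It is \emph{proper} if it is not a variable. It is a \emph{context} if the variable occurs once, and then this occurrence is its \emph{hole}. We write $CD$ for the composition $C(D(z))$ and $C^n$ for the $n$-fold composition. The greatest depth of the variable in $C$ is $\dep(C)$, so $\dep(CD)=\dep(C)+\dep(D)$. A polynomial is an injective map on $\T$, and a proper one strictly increases the height.

Equations between terms are read as syntactic identity. An equation is \emph{trivial} if its two sides are the same term. A solvable non-trivial equation has an idempotent most general unifier (mgu), which introduces no variable and eliminates at least one. Inspecting a topmost position at which the two sides differ gives the following facts.
\begin{enumerate}[label=(U\arabic*)]
\item\label{U1} A non-trivial equation in one variable has at most one solution, and this solution is a ground subterm of one of its sides.
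\item\label{U2} A non-trivial equation in $x,y$ stays non-trivial when $y$ is replaced by a ground term, with at most one exception. Hence, for pairwise distinct ground terms $r_1,r_2,\ldots$, it is false at $(r_m,r_n)$ for $m\gg n\gg0$.
\end{enumerate}
Here ``for $m\gg n\gg 0$'' means: for all sufficiently large $n$, and all $m$ that are sufficiently large depending on $n$. Finitely many statements of this kind hold simultaneously.

An \emph{interpretation} $\I$ is always a Herbrand interpretation, identified with its set of true ground atoms. It has the \emph{finite model property} if every finite clause set over $\Sigma$ that is true in $\I$ has a finite model. It is \emph{regular} if it is accepted by a finite tree automaton. Put $s\equiv_\I s'$ if $U(s)\in\I\Leftrightarrow U(s')\in\I$ for every atom $U(z)$ with a single variable occurrence. This is a congruence on $\T$, and by the Myhill--Nerode theorem it has finite index if and only if $\I$ is regular~\cite{TATA}.

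A finite Horn clause set with monadic predicates \emph{represents} $\I$ if, with the symbols of $\mathcal P$ read as function symbols, $\I$ is the extension of a designated predicate in its minimal Herbrand model. Such a set is \emph{MSLH} if the argument of every positive literal is a variable or a function symbol applied to distinct variables. MSLH clause sets represent exactly the regular interpretations, see~\cite{Wei99} and~\cite[Sections~3 and~4]{TVW19}.

\section{Model Properties}\label{sec:prop}

We begin with the known positive direction, which is the quotient construction of~\cite{TVW19}.

\begin{proposition}\label{prop:regular}
Suppose $\equiv_\I$ has finite index $k$. Then a structure with $k$ elements satisfies all clauses true in $\I$, and some finite clause set true in $\I$ has no smaller model.
\end{proposition}
\begin{proof}
The map from $\I$ onto its quotient by $\equiv_\I$ is a surjective homomorphism that preserves and reflects the truth of atoms. So both satisfy the same clauses. For the second part, choose representatives $s_1,\ldots,s_k$ of the classes and, for all $i\ne j$, an atom $U(z)$ that separates $s_i$ from $s_j$. The unit clauses stating the truth values of $U(s_i)$ and $U(s_j)$ force the $s_i$ to denote distinct elements.
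\end{proof}

Let $K(x,\bar y)$ be a literal, where $\bar y=y_1,\ldots,y_k$. Let $g,h_1,\ldots,h_k$ be polynomials and $c,e_1,\ldots,e_k$ ground terms, and write $\bar h(\bar y)$ for $h_1(y_1),\ldots,h_k(y_k)$. The following five clauses form a \emph{counting set}:
\begin{enumerate}[label=(C\arabic*),leftmargin=5em]
\item\label{C1} $K(c,\bar e)$,
\item\label{C2} $K(x,\bar y)\imp K(g(x),\bar h(\bar y))$,
\item\label{C3} $K(g(x),\bar h(\bar y))\imp K(x,\bar y)$,
\item\label{C4} $K(g(g(x)),\bar e)\imp K(g(x),\bar e)$,
\item\label{C5} $\neg K(g(c),\bar e)$.
\end{enumerate}
Whatever the sign of $K$, these are Horn clauses with at most two literals.

\begin{lemma}\label{lem:count}
A counting set has no finite model.
\end{lemma}
\begin{proof}
In a finite model, $g^i(c)$ and $g^{i+j}(c)$ have the same value for some $i\ge0$ and $j\ge1$. By \ref{C1} and~\ref{C2} the literal $K(g^i(c),\bar h^i(\bar e))$ is true, hence so is $K(g^{i+j}(c),\bar h^i(\bar e))$. Applying \ref{C3} $i$ times gives $K(g^j(c),\bar e)$. Applying \ref{C4} $j-1$ times gives $K(g(c),\bar e)$, contrary to~\ref{C5}.
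\end{proof}

Our first two formalisms share the following feature. An interpretation $\I$ is \emph{local} if there are a number $d\ge1$ and a map $\alpha$ from ground terms and ground atoms to a finite set such that $\alpha(A)$ determines whether $A\in\I$, and $\alpha(t)$ is always determined by
\begin{enumerate}[label=(\roman*)]
\item the positions of $t$ of depth at most $d$ and their symbols,
\item the values $\alpha(t|_p)$ for $1\le|p|\le d$, and
\item the set of pairs $(p,p')$ with $|p|,|p'|\le d$ and $t|_p=t|_{p'}$.
\end{enumerate}
We show that a local interpretation behaves periodically when a polynomial is iterated, with a threshold and a period that do not depend on the starting terms. This uniformity is what produces true clauses. We first consider a single equation.

\begin{lemma}\label{lem:eq}
Let $C$ be a proper polynomial and fix an equation in $x,y$. Let $V_k$ be the set of pairs $(u,v)\in\T^2$ such that the equation holds at $(C^k(u),C^k(v))$. Then the sequence $V_0,V_1,\ldots$ is ultimately periodic.
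\end{lemma}
\begin{proof}
The set $V_{k+1}$ is the preimage of $V_k$ under $(u,v)\mapsto(C(u),C(v))$. It therefore suffices to show that only finitely many different sets occur. Each $V_k$ is the solution set of an equation. If some $V_k$ is $\emptyset$ or $\T^2$, so are all later ones. If the mgu for $V_k$ binds a variable to a ground term $s$, then $V_{k+j}=\emptyset$ for $j>\hgt(s)$.

In the remaining case, every $V_k$ is the solution set of $x=D(y)$ or of $y=D(x)$ for a polynomial $D$. By symmetry, let $V_0$ be given by $x=D_0(y)$. Suppose $V_k$ is given by $x=D_k(y)$, so that $V_{k+1}$ is given by $C(x)=D_kC(y)$. If the solved form of this equation is $y=D(x)$, then $C=D_kCD$. This implies $\dep(D)=0$, and the solved form can be written $x=y$. In all cases, therefore, $V_{k+1}$ is given by an equation $x=D_{k+1}(y)$ with
\[
CD_{k+1}=D_kC .
\]
It follows that $\dep(D_{k+1})=\dep(D_k)$, and that every ground subterm of $D_{k+1}$ is a ground subterm of $D_k$ or of $C$. By induction the $D_k$ have bounded height, so there are only finitely many of them.
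\end{proof}

\begin{lemma}\label{lem:periodic}
Let $\I$ be local, $E(x,y)$ an atom and $C$ a proper polynomial. There is a number $\lambda\ge1$ such that for all $k\ge\lambda$ and all $u,v\in\T$,
\[
E(C^k(u),C^k(v))\in\I\quad\Longleftrightarrow\quad E(C^{k+\lambda}(u),C^{k+\lambda}(v))\in\I .
\]
\end{lemma}
\begin{proof}
Let $\beta(t)$ list the positions $p$ of $t$ with $0\le|p|\le d$, their symbols, and the values $\alpha(t|_p)$. The range of $\beta$ is finite. The value $\beta(f(t_1,\ldots,t_n))$ is determined by $f$, the $\beta(t_i)$, and the equalities~(iii).

Let $W(x,y)$ be a term or an atom. The variable of $C^d$ occurs only at depth at least $d$. So every subterm of $W(C^d(u),C^d(v))$ that lies at most $d$ below a position of $W$ is the instance of the corresponding subterm of $W(C^d(x),C^d(y))$. By induction on $W$, the value $\beta(W(C^d(u),C^d(v)))$ is thus determined by $\beta(C^d(u))$, by $\beta(C^d(v))$, and by the set of those equations between subterms of $W(C^d(x),C^d(y))$ that hold at $(u,v)$.

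First take $W=C(x)$. Since $\hgt(C^k(u))\ge k$, fact~\ref{U1} shows that for large $k$ only the trivial equations hold at $C^k(u)$, whatever $u$ is. Hence there are $k_0$ and a map $\varphi$ on the range of $\beta$ with $\beta(C^{k+1}(u))=\varphi(\beta(C^k(u)))$ for all $u$ and all $k\ge k_0$. So the sequence of maps $u\mapsto\beta(C^k(u))$ is ultimately periodic.

Now take $W=E$ and apply Lemma~\ref{lem:eq} to the finitely many equations involved. It follows that the sequence of maps $(u,v)\mapsto\beta(E(C^k(u),C^k(v)))$ is ultimately periodic. Let $\lambda$ be a multiple of its period beyond its threshold.
\end{proof}

Call $\I$ \emph{stable} if for every atom $E(x,y)$, proper polynomial $C$ and ground term $r$,
\[
E(C^{n!}(r),C^{n!}(r))\in\I\quad\Longleftrightarrow\quad E(C^{m!}(r),C^{n!}(r))\in\I\qquad\text{for } m\gg n\gg0 .
\]
Informally, equal subterms that have been pumped can be made different without changing the truth value.

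\begin{lemma}\label{lem:stable}
A local interpretation that satisfies no counting set is stable.
\end{lemma}
\begin{proof}
Let $E,C,r$ be given, and take $\lambda$ from Lemma~\ref{lem:periodic}. Put $A(x,y):=E(C^\lambda(x),C^\lambda(y))$. Choose $K\in\{A,\neg A\}$ so that $K(r,r)$ is true. Let $\lambda'$ be the number that Lemma~\ref{lem:periodic} provides for the atom $A(x,r)$.

For a positive common multiple $\mu$ of $\lambda$ and $\lambda'$, consider the counting set with $g=h_1=C^\mu$ and $c=e_1=r$. Clause \ref{C1} holds by the choice of $K$, clauses \ref{C2} and \ref{C3} by the choice of $\lambda$, and \ref{C4} by the choice of $\lambda'$. So \ref{C5} is false, which means that $A(C^\mu(r),r)$ and $A(r,r)$ have the same truth value.

Let $m>n\ge\max(\lambda,\lambda')$ and $\mu=m!-n!$. By the choice of $\lambda$, the atom $E(C^{m!}(r),C^{n!}(r))$ has the truth value of $A(C^\mu(r),r)$, and $E(C^{n!}(r),C^{n!}(r))$ has that of $A(r,r)$.
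\end{proof}

For a local formalism it remains to show that stable interpretations are regular. The next two sections do this.

\section{Constrained Atoms}\label{sec:atoms}

A \emph{shallow definition} is a finite set of constrained clauses
\[
\bigl(P_1(x_1),\ldots,P_n(x_n)\imp S(f(y_1,\ldots,y_m))\colon\ \psi\bigr)
\]
over $\mathcal F$ and auxiliary monadic predicates. Here $\{x_1,\ldots,x_n\}\subseteq\{y_1,\ldots,y_m\}$, neither the $x_i$ nor the $y_j$ need to be distinct, and $\psi$ is a Boolean combination of equations between arbitrary terms over the $y_j$. A constrained clause stands for its ground instances that satisfy $\psi$, and the auxiliary predicates are evaluated in the minimal model. Shallow definitions are the tree automata with term constraints of Reu\ss{} and Seidl~\cite{RS10}, written as clauses. They include ordinary tree automata. They also arise as normal forms of MSLH clauses extended by disequality constraints~\cite{SR11}.

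A \emph{constrained atom} $(A\colon\psi)$ consists of an arbitrary atom $A$ over $\Sigma$ and a Boolean combination $\psi$ of equations $s=t$ and membership constraints $S(t)$. The terms in $\psi$ use only variables of $A$, and $S$ refers to a shallow definition. The constrained atom generates the ground instances $A\sigma$ for which $\psi\sigma$ holds. An interpretation is \emph{given by constrained atoms} if it is obtained from finitely many such sets by union, intersection and complement.

An AMC is a constrained atom. An IG $A/\{B_1,\ldots,B_n\}$ generates the instances of $A$ that are not instances of any $B_i$, which is a Boolean combination of this kind. An ADC $(A\colon x_1\ne t_1,\ldots,x_n\ne t_n)$ in the sense of~\cite{TVW19} equals the IG with $B_i=A\{x_i\mapsto t_i\}$. None of these observations needs linearity.

\begin{example}
The clauses $S(c)$ and $S(x)\imp S(f(x,x))$ define the complete binary trees. In the interpretation generated by $(P(x)\colon S(x))$, the atom $P(f(u,v))$ is true if and only if $u$ and $v$ are the same complete tree. Stability fails for $E=P(f(x,y))$, $C=f(z,z)$ and $r=c$. Iterating a context cannot produce infinitely many complete trees, which is why we iterate polynomials.
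\end{example}

For the rest of this section, let $\I$ be given by constrained atoms. The \emph{state} $q(t)$ of a ground term $t$ is the set of auxiliary predicates true of $t$. Let $\Eq$ be a finite set of equations over $x_1,\ldots,x_k$. The \emph{$\Eq$-type} of a tuple $\bar t\in\T^k$ consists of the states $q(t_1),\ldots,q(t_k)$ and the set of equations of $\Eq$ that hold at $\bar t$. For every $f\in\mathcal F$ there is a finite set $\Eq_f$ such that the $\Eq_f$-type of $\bar t$ determines $q(f(\bar t))$. By induction, every term $w$ has a finite set $\Eq_w$ of equations over its variables such that the $\Eq_w$-type of $\bar t$ determines $q(w(\bar t))$.

Let $\delta$ exceed the heights of all atoms $A$ in the representation. A \emph{frame} is a linear atom $W(x_1,\ldots,x_k)$ obtained from a ground atom by replacing all subterms at depth $\delta$ with distinct variables. Up to renaming there are finitely many frames, and every ground atom is an instance of exactly one. Consider whether $(A\colon\psi)$ generates $W(\bar t)$. This requires $W$ to carry the symbols of $A$ at the non-variable positions of $A$. If it does, every variable occurrence of $A$ corresponds to a subterm of $W$, and the remaining conditions are equations and membership constraints on terms over $\bar x$. Hence there is a finite set $\Eq_W$ such that the $\Eq_W$-type of $\bar t$ determines whether $W(\bar t)\in\I$.

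We discard unsolvable equations and replace the others by the bindings of their mgus. So we may assume that all equations in the sets $\Eq_f$ and $\Eq_W$ have the form $x_j=w$, where $x_j$ does not occur in $w$. Such an equation is checked by reading the symbols of $t_j$ at the non-variable positions of $w$ and comparing the subterms at the variable positions with the components of $\bar t$. Therefore $\I$ is local: let $\alpha$ be $q$ on terms and the truth value on atoms.

The next lemma finds, in a high component of a tuple, a subterm that can be exchanged without changing the type.

\begin{lemma}\label{lem:abstract}
For every finite set $\Eq$ of equations over $x_1,\ldots,x_k$ there is a number $b$ with the following property. If $\bar t\in\T^k$ and $\hgt(t_i)>b$, then $\bar t=\bar p(s)$ for terms $p_1(z),\ldots,p_k(z)$ and a ground term $s$ such that
\begin{enumerate}[label=(\alph*)]
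\item $z$ occurs in $p_i$, and $\hgt(s)\ge\hgt(t_i)-b$;
\item $\bar p(s')$ has the $\Eq$-type of $\bar t$ for all but finitely many $s'$ with $q(s')=q(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a tuple $\bar w$ of $k$ terms, let $\Eq(\bar w)$ consist of $\Eq_{w_1},\ldots,\Eq_{w_k}$ and the equations of $\Eq$ with $\bar w$ substituted for $\bar x$. The $\Eq$-type of a ground instance $\bar w\sigma$ is determined by the states of the values of $\sigma$ and by the equations of $\Eq(\bar w)$ that $\sigma$ satisfies.

Start with $\bar w=\bar x$ and the substitution $\sigma$ with $\bar w\sigma=\bar t$. As long as $\sigma$ satisfies a non-trivial equation of $\Eq(\bar w)$, apply the idempotent mgu of this equation to $\bar w$. This preserves $\bar w\sigma=\bar t$ and eliminates a variable. There are at most $k$ rounds, with finitely many choices in each. So the final tuple $\bar w$ belongs to a finite set that does not depend on $\bar t$. Let $b$ bound the heights of all terms in this set.

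If $\hgt(t_i)>b$, then $w_i$ contains a variable $z$ whose value $s:=z\sigma$ has height at least $\hgt(t_i)-b$. Obtain $\bar p$ from $\bar w$ by applying $\sigma$ to all other variables. Now change the value of $z$ to a term $s'$ with $q(s')=q(s)$. The equations of $\Eq(\bar w)$ that were true are trivial and stay true. By~\ref{U1}, each of the others becomes true for at most one $s'$. This proves~(b).
\end{proof}

Fix a number $b$ that works for all $\Eq_f$ and $\Eq_W$. A state is \emph{infinite} if infinitely many terms have it. Let $b'\ge0$ bound the heights of the terms whose state is not infinite, and call a term \emph{tall} if its height exceeds $b+b'$. When Lemma~\ref{lem:abstract} is applied to a tall component, the state of $s$ is infinite.

\begin{lemma}\label{lem:orbit}
For every infinite state $a$ there are proper polynomials $D,C$ and a ground term $r$ such that $q(DC^n(r))=a$ for all $n$.
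\end{lemma}
\begin{proof}
For infinite states $a',a$ and a proper polynomial $D$, write $a'\xrightarrow{D}a$ if $D$ maps all but finitely many terms with state $a'$ to terms with state $a$. Arrows can be composed, because polynomials are injective. Every infinite state $a$ has an incoming arrow. Indeed, take a term $f(\bar t)$ with state $a$ and a tall argument, and apply Lemma~\ref{lem:abstract} with $\Eq_f$. Then $f(\bar p(z))$ labels an arrow from $q(s)$ to $a$.

Following arrows backwards from $a$ until a state repeats, we obtain $a'\xrightarrow{C}a'\xrightarrow{D}a$. Choose a term $r$ with state $a'$ that is higher than all exceptions of these two arrows. Then every $C^n(r)$ has state $a'$ and is not an exception.
\end{proof}

\begin{lemma}\label{lem:atoms}
A stable interpretation given by constrained atoms is regular.
\end{lemma}
\begin{proof}
\textit{Claim:} Let $U(z)$ be an atom with a single variable occurrence, at depth at least $\delta$. If $s,s'$ are tall and $q(s)=q(s')$, then $U(s)\in\I$ if and only if $U(s')\in\I$.

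\textit{Proof of the claim:} We use induction on the depth of $z$. For ease of notation, the argument containing $z$ is listed first. If the depth is $\delta$, then $U=W(z,t_2,\ldots,t_k)$ for a frame $W$, and we put $B:=W$ and $\Eq:=\Eq_W$. Otherwise $U=U'(f(z,t_2,\ldots,t_k))$, and we put $B(\bar x):=U'(f(\bar x))$ and $\Eq:=\Eq_f$. In both cases, for tuples $\bar u$ with tall first component, the $\Eq$-type of $\bar u$ determines whether $B(\bar u)\in\I$. In the second case this holds because the type determines the state of the tall term $f(\bar u)$, and the induction hypothesis applies to $U'$.

Let $\bar t=(s,t_2,\ldots,t_k)$. Obtain $\tau$ from the type of $\bar t$ by declaring all equations that contain $x_1$ false. Starting from $s'$ instead of $s$ gives the same $\tau$. By symmetry it therefore suffices to find a tuple $\bar u$ of type $\tau$, with tall first component, such that $B(\bar u)$ and $B(\bar t)$ have the same truth value.

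Apply Lemma~\ref{lem:abstract} to the first component, and write $\bar t=\bar p(s_0)$. Lemma~\ref{lem:orbit} yields terms $o_n=DC^{n!}(r)$ with state $q(s_0)$. For large $n$, the tuple $\bar p(o_n)$ has the type of $\bar t$ and a tall first component. So $B(\bar p(o_n))$ has the truth value of $B(\bar t)$. For $m\gg n\gg0$ put
\[
\bar u:=(p_1(o_m),p_2(o_n),\ldots,p_k(o_n)).
\]
Its first component is tall. It has the same states as $\bar t$ and satisfies the same equations without $x_1$. An equation of $\Eq$ that contains $x_1$ contains it on one side only. It stays non-trivial when $u_2,\ldots,u_k$ are inserted, so by \ref{U1} it is false at $\bar u$. Thus $\bar u$ has type $\tau$. Finally, stability for the atom $B(p_1(D(x)),p_2(D(y)),\ldots,p_k(D(y)))$ shows that $B(\bar u)$ has the truth value of $B(\bar p(o_n))$.\hfill$\Diamond$

Put $s\approx s'$ if $s$ and $s'$ have the same positions and symbols at depth less than $\delta$, and corresponding subterms at depth $\delta$ are either equal or both tall with the same state. This equivalence has finite index. Exchanging the subterms at depth $\delta$ one at a time, we see from the claim that $s\approx s'$ implies $s\equiv_\I s'$. Hence $\I$ is regular.
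\end{proof}

\section{Non-Linear Horn Definitions}\label{sec:copy}

A \emph{copying definition} is a finite set $G$ of clauses
\[
Q_1(x_1),\ldots,Q_n(x_n)\imp Q(\ell),
\]
where $\ell$ is any non-variable term and $x_1,\ldots,x_n$ lists the variables of $\ell$ without repetition. The symbols of $\mathcal P$ count as function symbols here. We write $L(Q)$ for the extension of $Q$ in the minimal model. The languages $L(Q)$ are the images of regular tree languages under arbitrary tree homomorphisms. If all terms $\ell$ are linear, then $G$ is a regular tree grammar.

For the rest of this section, let $\I=L(Q_0)$ be an interpretation, and let $d\ge1$ bound the heights of the terms $\ell$. Put $\st(t):=\{Q\mid t\in L(Q)\}$. Then $\I$ is local, with $\alpha=\st$. To show that stability implies regularity, we follow the strategy of Godoy, Gim\'enez, Ramos and \`Alvarez~\cite{GGRA10}: compare $G$ with a version that copies only small terms, and pump without creating new equalities. We need the pumped terms to be iterates of a single polynomial, so we give the argument in full.

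A \emph{derivation} is a tree labelled with clauses of $G$, in which a node carrying the clause above has one child for each $x_i$. This node $v$ has \emph{predicate} $Q$, its children $v_i$ have the predicates $Q_i$, and its \emph{value} is $t_v=\ell(t_{v_1},\ldots,t_{v_n})$. The \emph{places} of a node are positions in the value of the root. The root has the empty place, and the places of $v_i$ are the positions $p\pi$ with $p$ a place of $v$ and $\ell|_\pi=x_i$. If $w$ lies $j$ steps below $v$, then replacing the derivation at $w$ by a variable yields a polynomial $C_{v,w}$ with $t_v=C_{v,w}(t_w)$. Its variable occurs only at depths between $j$ and $jd$. It maps the language of the predicate of $w$ into that of $v$.

Write $s'\sqsubseteq s$ if $s'$ and $s$ have the same positions and symbols up to depth $d$, and $\st(s'|_p)\subseteq\st(s|_p)$ at each of these positions.

\begin{lemma}\label{lem:transfer}
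Let $W$ be a term or an atom, and let $\sigma',\sigma$ be grounding substitutions with $x\sigma'\sqsubseteq x\sigma$ for all variables $x$ of $W$. Suppose that $W\sigma'|_{p_1}=W\sigma'|_{p_2}$ implies $W\sigma|_{p_1}=W\sigma|_{p_2}$ whenever $p_1,p_2$ are at most $d$ below one non-variable position of $W$. Then $\st(W\sigma'|_p)\subseteq\st(W\sigma|_p)$ for all positions $p$ of $W$.
\end{lemma}
\begin{proof}
We argue bottom-up. At variable positions the statement is assumed. Let $p$ be another position, and let $Q\in\st(W\sigma'|_p)$ be derived by a clause with succedent $Q(\ell)$. The symbols at most $d$ below $p$ agree in both instances, and the equalities carry over. So $\ell$ also matches $W\sigma|_p$. Each variable $x_i$ of $\ell$ is matched at a position of $W$ strictly below $p$, or at depth at most $d$ inside the value of a variable of $W$. By the induction hypothesis or by $\sqsubseteq$, respectively, $Q_i$ holds at that position of $W\sigma$. So the same clause applies.
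\end{proof}

\begin{lemma}\label{lem:pump}
There is a number $M$ such that every downward path with at least $M$ edges in a derivation contains nodes $w,w'$ with the following properties. They have the same predicate, $w$ is more than $d$ steps below the start of the path, and $w'$ is more than $d$ steps below $w$. Moreover, for $C=C_{w,w'}$ and $r=t_{w'}$ we have $C^k(r)\sqsubseteq C(r)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
In this proof $\pi,\pi'$ range over positions of depth at most $d$. The \emph{profile} of a ground term records these positions, their symbols, the sets $\st$ of the subterms there, and which of these subterms are equal. There are finitely many profiles.

Consider every $(d+1)$-st node after the start of the path. For any given $n$, if $M$ is large enough, repeated use of the pigeonhole principle selects nodes $w_1,\ldots,w_n$ among them, in downward order, with two properties. They have the same predicate and their values have the same profile. For each $\pi$, the terms $t_{w_1}|_\pi,\ldots,t_{w_n}|_\pi$ are either all equal or pairwise distinct.

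Put $w':=w_n$. Let $\hat w$ be the node $d$ steps above $w'$, and let $Y$ be the set of subterms of $t_{\hat w}$ at depth at most $d^2+d$. The size of $Y$ is bounded independently of $n$, and a sequence of pairwise distinct terms meets $Y$ at most $|Y|$ times. So, for a suitable $n$ depending only on $G$ and $\Sigma$, some $w:=w_i$ with $i<n$ avoids $Y$ in all the sequences of distinct terms. Writing $r_k:=C^k(r)$, we have $r_1=t_w$ and
\[
r_1|_\pi\in Y\quad\text{implies}\quad r|_\pi=r_1|_\pi. \tag{$*$}
\]
The variable of $C$ occurs only at depth greater than $d$, so all $r_k$ have the same symbols up to depth $d$. We prove by induction on $k\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $r_k|_\pi=r_k|_{\pi'}$ implies $r|_\pi=r|_{\pi'}$;
\item if $r_k|_\pi$ is a ground subterm of $C$ and belongs to $Y$, then $r|_\pi=r_k|_\pi$;
\item $r_k\sqsubseteq r$.
\end{enumerate}
Since $r_1$ and $r$ have the same profile, (c) proves the lemma. For the same reason, and by~($*$), the three statements hold for $k=1$.

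Assume them for $k$. The term $r_k$ is higher than every ground subterm of $C$. By \ref{U1}, two subterms of $C$ that become equal at $z=r_k$ are therefore identical. As $r_{k+1}|_\pi=(C|_\pi)(r_k)$, an equality between such subterms of $r_{k+1}$ holds in $r_1$ and hence in $r$. This is (a) for $k+1$. If $r_{k+1}|_\pi$ is a ground subterm of $C$, then $C|_\pi$ is ground and equals $r_1|_\pi$, so (b) for $k+1$ follows from~($*$).

For (c) we apply Lemma~\ref{lem:transfer} with $W=C$, $z\sigma'=r_k$ and $z\sigma=r$. Let $p_1,p_2$ be at most $d$ below a non-variable position $p$ of $C$, and let them carry equal subterms of $C(r_k)$. If both are positions of $C$, the subterms of $C$ there are identical. If both lie strictly inside occurrences of $r_k$, we use~(a). It remains to consider the case that $p_1$ is a position of $C$ and $p_2$ carries a proper subterm $r_k|_\pi$ of an occurrence of $r_k$. Comparing heights shows that $C|_{p_1}$ is ground. The position $p$ is less than $d$ above an occurrence of $z$. It therefore lies in a copy of $C_{\hat w,w'}$, at depth at most $d^2$ within that copy. Hence $C|_{p_1}\in Y$, and (b) gives $r|_\pi=C|_{p_1}$, as required. Lemma~\ref{lem:transfer} now yields $r_{k+1}\sqsubseteq r_1\sqsubseteq r$.
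\end{proof}

\begin{lemma}\label{lem:copy}
A stable interpretation represented by a copying definition is regular.
\end{lemma}
\begin{proof}
Put $H:=(M+1)d$. In each clause of $G$, replace every variable $x_i$ that is repeated in $\ell$ by a term of $L(Q_i)$ of height at most $H$, in all possible ways, and delete its antecedent atom. The result $G'$ is a regular tree grammar. Its languages satisfy $L'(Q)\subseteq L(Q)$, and the two agree on terms of height at most $H$. We show that every $t\in\I$ with $\hgt(t)>H$ belongs to $L'(Q_0)$.

Let $\Pi$ be the prefix-closed set of positions $p$ with $\hgt(t|_p)>H$. Let $\Pi^+$ be the set of positions of $t$ that are at most $d$ below a position in $\Pi$. Call $t'\in\I$ a \emph{companion} of $t$ if it has the symbols of $t$ at all positions in $\Pi^+$, and
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $\st(t'|_p)\subseteq\st(t|_p)$ for $p\in\Pi^+$,
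\item\label{R2} $t'|_p=t'|_{p'}$ implies $t|_p=t|_{p'}$ for $p,p'\in\Pi^+$,
\item\label{R3} $\hgt(t'|_p)>H$ for $p\in\Pi$.
\end{enumerate}
The atom $t$ is its own companion. Choose a companion $t'$ with the fewest pairs $(p,p')\in\Pi^2$ such that $t'|_p=t'|_{p'}$, and fix a derivation of $t'$ with predicate $Q_0$.

Call a node \emph{upper} if all its places are in $\Pi$. The root is upper. The places of a child of an upper node lie in $\Pi^+$ and carry equal subterms of $t'$, hence of $t$. So either all of them or none of them are in $\Pi$. As $\Pi$ is prefix-closed, a node that is not upper has no place in $\Pi$.

\textit{Claim:} Every upper node has only one place.

\textit{Proof of the claim:} Suppose an upper node has two places $p\ne p'$. Descend from it to an upper node without upper children. By \ref{R3}, that node has a child $u$ with $\hgt(t_u)>Md$. So a path with at least $M$ edges starts at $u$. Take $w$, $C$ and $r$ from Lemma~\ref{lem:pump}, and put $r_k:=C^k(r)$. Let $U(z)$ be $t'$ with $z$ at all places of $w$. Then $t'=U(r_1)$, and $U(r_k)\in\I$ for all $k$. Every occurrence of $z$ is more than $d$ below a place of $u$, and no place of $u$ is in $\Pi$. Hence all positions in $\Pi^+$ are non-variable positions of $U$.

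Obtain $E(x,y)$ from $U$ by renaming the occurrences of $z$ below $p$ to $x$ and all others to $y$. For $m\gg n\gg0$, stability gives
\[
t'':=E(r_{m!},r_{n!})\in\I .
\]
With $E':=E(C(x),C(y))$ we have $t''=E'(r_{m!-1},r_{n!-1})$ and $t'=E'(r,r)$. By \ref{U2}, two subterms of $E'$ become equal in $t''$ only if they are identical, and then they are also equal in $t'$. So $t''$ satisfies \ref{R2}, and it has no equal pair in $\Pi^2$ that $t'$ lacks. All positions at most $d$ below a position of $E$ are positions of $E'$. Thus Lemma~\ref{lem:transfer} applies to $E$ with the values $(r_{m!},r_{n!})$ and $(r_1,r_1)$, and it yields \ref{R1}. No height has decreased, so \ref{R3} holds and $t''$ is a companion of $t$. But $E'|_p$ contains $x$ and $E'|_{p'}$ does not. Hence $t''|_p\ne t''|_{p'}$, whereas $t'|_p=t'|_{p'}$. This contradicts the choice of $t'$.\hfill$\Diamond$

We finally show, bottom-up, that $t|_p\in L'(Q)$ for every upper node with place $p$ and predicate $Q$. The term $\ell$ of its clause matches $t|_p$, by the agreement of symbols and by~\ref{R2}. If the child for $x_i$ is upper, then $x_i$ is not repeated in $\ell$, by the claim. The subterm of $t$ matched by $x_i$ is then in $L'(Q_i)$ by induction. Otherwise this subterm has height at most $H$. It is in $L(Q_i)$ by \ref{R1}, and hence in $L'(Q_i)$. So a clause of $G'$ applies. At the root we obtain $t\in L'(Q_0)$.
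\end{proof}

\section{Synchronous Tuple Automata}\label{sec:sync}

The \emph{convolution} of a tuple of ground terms is the tree obtained by laying them on top of each other. Its positions are the positions of any of the terms. Each position is labelled by the tuple of symbols found there, with $\bot$ for a term that lacks the position. We also allow $\bot$ as a component that has no positions at all. A relation on $\T$ is \emph{synchronous}, or tree-automatic, if a finite tree automaton accepts exactly the convolutions of its tuples. Synchronous relations are closed under first-order definitions~\cite{BG04,TATA}. An interpretation is synchronous if all its relations are.

Synchronous automata can compare, for instance, the lengths of two numerals, which local equality tests cannot do. So we construct a counting set directly. The reduction to an equivalence of infinite index is the standard one, see~\cite{BGLZ22}, where related repeating patterns appear as combs. The use of representatives that extend only boundedly beyond any equivalent term goes back to Colcombet and L\"oding~\cite{CL07}.

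\begin{lemma}\label{lem:sync}
A synchronous interpretation that is not regular satisfies a counting set.
\end{lemma}
\begin{proof}
For a predicate $R$ and one of its argument positions, put $s\sim s'$ if exchanging $s$ and $s'$ as that argument never changes the truth value of $R$. This relation is first-order definable from $R$. So it is synchronous, and its classes are regular. If all these equivalences have finite index, then every relation is a finite union of products of regular sets, and the interpretation is regular. We may therefore assume that $\sim$ has infinite index for the first argument of some $R$.

We first find contexts $D,C$, with $C$ proper, and a ground term $r$ such that each class contains only finitely many of the terms $s_n:=DC^n(r)$. Take a complete deterministic bottom-up automaton for $\sim$. Choose $b$ so that every state reached on some $(\bot,s)$ is reached with a term $s$ of size at most $b$. Call a term \emph{reduced} if no replacement of a subterm of size greater than $b$ by a term of size at most $b$ leads to an equivalent term. This replacement relation is synchronous, so the reduced terms form a regular set. The set is infinite, since a smallest member of a class is reduced. If $s$ is reduced and $s'\sim s$, then the subterms of $s$ at positions outside $s'$ have size at most $b$, by the choice of $b$. Thus each class has only finitely many reduced members. The pumping lemma for the set of reduced terms provides $D$, $C$ and $r$.

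From now on, states refer to a complete deterministic bottom-up automaton for $R$. Replacing $C$ by a power, we may assume that $(C,\bot,\ldots,\bot)$ acts idempotently on states. Let $\bar e$ be a tuple of ground terms and symbols $\bot$. For large $j$, the hole of $C^{j-1}$ is not a position of any component of $\bar e$. Hence, for all sufficiently large $j$,
\[
(C^j(s),\bar e)\text{ and }(C^{j+1}(s),\bar e)\text{ reach the same state, for all }s\in\T. \tag{$**$}
\]
Likewise, for each tuple $\bar u$ the truth value of $R(s_m,\bar u)$ is eventually constant in $m$. We call it the limit value. There are arbitrarily large $n$ with $s_n\not\sim s_{n+1}$. So there are arbitrarily large $n$ for which some $\bar u$ makes $R(s_n,\bar u)$ differ from the limit value.

Fix such $n$ and $\bar u$. For $i\le n$, let $p_i$ be the hole of $DC^i$, and let $\bar u^{(i)}$ consist of the subterms of $\bar u$ at $p_i$, with $\bot$ where there is none. Let $a_i$ be the state reached on $(C^{n-i}(r),\bar u^{(i)})$, and $a_i'$ the state reached on $(C^m(r),\bar u^{(i)})$ for all large $m$. If $n$ is large enough, there are $i<j$ such that $a_i=a_j$, $a_i'=a_j'$, and $\bar u^{(i)}$ and $\bar u^{(j)}$ have $\bot$ in the same components. Call the other components \emph{active}. For active $l$ write $u_l=D_lB_l(e_l)$, with contexts $D_l$ and $D_lB_l$ whose holes are $p_i$ and $p_j$. Put $D_0:=DC^i$, $B_0:=C^{j-i}$ and $c:=C^{n-j}(r)$. Tuples indexed by the active components are tacitly padded with $\bot$.

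The contexts $B_0$ and $B_l$ have their holes at the same position. Their convolution therefore acts on states by a map $\eta$, and $\eta$ fixes both $a_j$ and $a_j'$. Choose $\lambda\ge1$ such that $\eta^\lambda$ is idempotent. Let $A(x,\bar y)$ be the $R$-atom with first argument $D_0B_0^\lambda(x)$ whose $l$-th further argument is $D_lB_l^\lambda(y_l)$ if $l$ is active, and $u_l$ otherwise. The truth value of a ground instance $A(s,\bar v)$ depends only on $\eta^\lambda(a)$, where $a$ is the state reached on $(s,\bar v)$. For $a=a_j$ it is the value of $R(s_n,\bar u)$. For $a=a_j'$ it is the limit value.

Choose $K\in\{A,\neg A\}$ so that $K(c,\bar e)$ is true, which is \ref{C1}. Put $g:=B_0^\mu$ and $h_l:=B_l^\mu$ for a large multiple $\mu$ of $\lambda$. Clauses \ref{C2} and \ref{C3} hold because $\eta^{\lambda+\mu}=\eta^\lambda$. Clause \ref{C4} holds by~($**$). Clause \ref{C5} holds because $(c,\bar e)$ reaches $a_j$, whereas $(g(c),\bar e)$ reaches $a_j'$.
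\end{proof}

\section{The Finite Model Property}\label{sec:main}

We now combine the three cases. For a predicate $R$, let $\I_R$ be the set of $R$-atoms in $\I$.

\begin{theorem}[Characterization of the Finite Model Property]\label{thm:main}
Let $\I$ be a Herbrand interpretation over a finite signature. Suppose that each $\I_R$ is given by constrained atoms, is represented by a copying definition, or is synchronous. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item every finite equality-free clause set true in $\I$ has a finite model;
\item $\I$ satisfies no counting set;
\item $\I$ is regular, that is, it is represented by an MSLH clause set;
\item a single finite structure satisfies all equality-free clauses true in $\I$.
\end{enumerate}
If they hold, the least bound on the model size that works for all clause sets in (a) is the index of~$\equiv_\I$.
\end{theorem}
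\begin{proof}
Lemma~\ref{lem:count} shows that (a) implies (b). Assume (b). By \ref{C1} and \ref{C5}, the predicate of a counting set true in $\I_R$ has a true atom in $\I_R$. So this predicate is $R$, and the counting set is true in $\I$. Hence no $\I_R$ satisfies a counting set. If $\I_R$ is synchronous, it is regular by Lemma~\ref{lem:sync}. Otherwise it is local, thus stable by Lemma~\ref{lem:stable}, and thus regular by Lemma~\ref{lem:atoms} or Lemma~\ref{lem:copy}. So the finite union $\I$ of the $\I_R$ is regular, which is (c). Proposition~\ref{prop:regular} shows that (c) implies (d), and it gives the last sentence. Clearly (d) implies (a).
\end{proof}

In particular, a Boolean combination of ADCs, IGs and AMCs, linear or not, has the finite model property exactly if it generates a regular set.

\begin{corollary}\label{cor:decide}
Given a representation as in Theorem~\ref{thm:main}, it is decidable whether the interpretation has the finite model property.
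\end{corollary}
\begin{proof}
We have to decide whether each $\I_R$ is regular. Regularity is decidable for homomorphic images of regular tree languages~\cite{GGRA10}. For a synchronous relation, it is decidable whether it is a finite union of products of regular sets~\cite{BGLZ22}, which is the same as regularity of $\I_R$.

For constrained atoms we use that tree automata with term constraints are effectively closed under Boolean operations and have a decidable emptiness problem~\cite{RS10}. By placing a tuple under a new root symbol, we can thus decide whether a given $\Eq$-type is the type of some tuple. This lets us evaluate clauses. Replace the variables of a clause, in all possible ways, by ground terms cut off at depth $\delta$, with fresh variables at the cuts. In each of these finitely many instances, every atom has the form $W(\bar w)$ for a frame $W$. So the truth value of the instance is a computable function of the $\Eq$-type of its variables, for a computable $\Eq$. It remains to test whether a falsifying type occurs.

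We can also decide whether $\I_R$ equals a given regular interpretation. Their symmetric difference is given by constrained atoms, and its emptiness is expressed by negative unit clauses. Now search in parallel for a counting set true in $\I_R$ and for a tree automaton accepting $\I_R$. By Theorem~\ref{thm:main}, exactly one search succeeds.
\end{proof}

Known complexity bounds for regularity carry over in the same way. The finite model property is EXPTIME-complete for finite sets of atoms whose variables are constrained by deterministic tree automata, by~\cite{GGM11}, and for copying definitions, by~\cite{CGGR12}. For a synchronous relation it is P-complete or EXPTIME-complete, according to whether the automaton is deterministic or not, by~\cite{BGLZ22}.

A copying definition allows only one antecedent atom per variable. A second atom would permit intersections, and one intersection is enough to break Theorem~\ref{thm:main}.

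\begin{proposition}\label{prop:limit}
There are interpretations $\I_1,\I_2$, both represented by copying definitions, such that $\I_1\cap\I_2$ has the finite model property and is not regular.
\end{proposition}
\begin{proof}
We use constants $0$ and $\nil$, a unary symbol $s$, a ternary symbol $f$, and a monadic predicate $P$. Consider the moves $(s(x),y)\mapsto(x,s(y))$ and $(0,y)\mapsto(s(y),0)$ on pairs of numerals. Let $(u_1,v_1),(u_2,v_2),\ldots$ be the sequence they generate from $(u_1,v_1)=(0,0)$. Then $u_n=0$ exactly if $n$ is one of the triangular numbers $1,3,6,10,\ldots$ Define the lists $l_0:=\nil$ and $l_n:=f(u_n,v_n,l_{n-1})$, so that $\hgt(l_n)=n$. Both definitions contain the clauses $Z(0)$, $Z(x)\imp Z(s(x))$, and
\begin{align*}
Z(x),Z(y),Q(z)&\imp Q(f(x,s(y),f(s(x),y,z))),\\
Z(y),Q(z)&\imp Q(f(s(y),0,f(0,y,z))),\\
Z(y),Q(z)&\imp Q_0(P(f(0,y,z))),\\
Z(y),Q(z)&\imp Q_0(P(f(0,s(y),f(s(0),y,z)))).
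\end{align*}
For $\I_1$ we add $Q(\nil)$, and for $\I_2$ we add $Q(f(0,0,\nil))$. Count the entries of a list from the inside. Then $\I_1$ checks the moves from odd to even entries, while $\I_2$ checks the first entry and the moves from even to odd entries. Both check that the last entry has first component $0$. Hence
\[
\I:=\I_1\cap\I_2=\{P(l_n)\mid n\ge3\text{ is triangular}\}.
\]
This set is infinite and its heights have unbounded gaps. By the pumping lemma it is not regular.

Let $N$ be a finite clause set true in $\I$ whose atoms have height at most $d$. Choose a triangular number $n$ such that the next one exceeds $n+d$. Define a finite structure whose elements are the subterms of $l_n$ and one further element $\top$. A function symbol builds the corresponding term if this is a subterm of $l_n$, and yields $\top$ otherwise. The predicate $P$ is false for $\top$ and agrees with $\I$ on the other elements.

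Given a variable assignment, let $\sigma$ be the ground substitution obtained by replacing the value $\top$ with $s(\nil)$, which is not a subterm of any $l_i$. Let $P(w)$ be an atom of $N$. The value of $w$ is $w\sigma$ if this is a subterm of $l_n$, and $\top$ otherwise. In the second case $P(w\sigma)\notin\I$, because $w\sigma$ either contains $s(\nil)$, or has height at most $n+d$ and differs from $l_1,\ldots,l_n$. So in both cases $P(w)$ has the truth value that $P(w\sigma)$ has in $\I$. Therefore the structure is a model of $N$.
\end{proof}

\section{Discussion}\label{sec:disc}

For constrained atoms, copying definitions and synchronous automata over finite signatures, the finite model property coincides with regularity. The linearity assumed in~\cite{TVW19} can thus be replaced by an exact and decidable condition. Within these formalisms, every interpretation that MSLH clauses cannot represent satisfies a clause set on which finite model search must fail, and five short Horn clauses suffice to show it.

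The characterization does not extend to all local interpretations. These are closed under intersection, so they include the interpretation of Proposition~\ref{prop:limit}. Lemma~\ref{lem:stable} still holds for all of them. To treat a further class of automata with local equality tests, it is therefore enough to show that its stable interpretations are regular.

Our results are about a given interpretation. They do not decide whether a given clause set has a model in one of the formalisms, and a clause set with a non-regular model may have a finite model as well. We also leave open the complexity of the problem in Corollary~\ref{cor:decide} for general constrained atoms, since our procedure is an unbounded search.

\end{document}
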